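# Interpolate, Reflect, Accelerate: Stochastic Convex Optimization under Bounded Dissimilarity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study strongly convex stochastic optimization when no sample's excess loss exceeds $\beta$ times the population excess loss. For least squares with condition number $\kappa$, this assumption lowers the complexity from $\kappa$ to $\sqrt{\beta\kappa}$. We ask what it gives for arbitrary smooth or $(L_0,L_1)$-smooth convex losses, in arbitrary dimension.

In general it gives nothing. For every fixed $\beta>1$, any method needs $\Omega(\kappa\log(1/\varepsilon))$ samples, even if it sees each sampled function in full. If the minimizer lies in the relative interior of each sample's solution set, the dependence on $\kappa$ becomes logarithmic: the minimax relative risk of $m$ samples is $\min\{1,(\kappa/\beta)(1-1/\beta)^m\}$ up to absolute constants. If the losses are approximately symmetric about the minimizer, acceleration is possible, with $\kappa^{1/2+o(1)}\log(1/\varepsilon)$ gradient calls for fixed $\beta$. As a consequence, almost-sure strong growth with constant $\rho$ costs $\sqrt\rho$ samples per digit of accuracy in the interior case, and at least order $\rho$ in general.

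## 1 Introduction

The problem studied in this paper is

$$
\min_{x\in\mathbb R^d} f(x):=\mathbb E_\xi f_\xi(x),
$$

where the losses $f_\xi$ are convex and share a minimizer $x^\star$, and $f$ is $\mu$-strongly convex. Subtracting constants, we take $f_\xi(x^\star)=0$. For $L_0$-smooth losses, SGD needs $O(\kappa\log(1/\varepsilon))$ samples, where $\kappa=L_0/\mu$ (Ma, Bassily and Belkin 2018).

In their treatment of this regime under generalized smoothness, Dvinskikh et al. (2026) use two conditions that hold uniformly in $\xi$ and $x$:

$$
f_\xi(x)\le\beta f(x),\tag{BD}
$$

$$
\|\nabla f_\xi(x)\|\le\sqrt\rho\,\|\nabla f(x)\|.\tag{SG}
$$

The first is *bounded dissimilarity*. The second is *almost-sure strong growth*, as in Schmidt and Le Roux (2013).

They use (BD) only to pass from interpolation to strong growth in mean square. The resulting growth constant is of order at least $\kappa$, however close $\beta$ is to $1$. This loss is unavoidable: the two equally likely losses $\frac12(x_1\pm\gamma x_2)^2$ with small $\gamma$ have $\beta=2$, yet at $(0,1)$ they satisfy $\|\nabla f_\xi\|^2=\kappa\|\nabla f\|^2$. So a small $\beta$ carries information that strong growth discards. *What is bounded dissimilarity worth on its own?*

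On the algorithmic side, two special cases suggest the answer $\sqrt{\beta\kappa}$. For least squares, $\beta$ bounds the statistical condition number, and the method of Jain et al. (2018) attains this rate; see also Liu and Belkin (2020). An interpolating average of $n$ losses has $\beta\le n$, and Katyusha attains $n+\sqrt{n\kappa}$ (Allen-Zhu 2018). For general losses and distributions, the accelerated rate of Vaswani, Bach and Schmidt (2019) depends on the strong growth constant, so a small $\beta$ does not improve it. Second-order similarity (Khaled and Jin 2023) constrains Hessians, whereas (BD) constrains only values. Recent bounds under $(L_0,L_1)$-smoothness concern finite sums or additive noise (Rudomanov et al. 2026a,b).

On the statistical side, interpolation alone does not permit acceleration (Jain et al. 2018; Woodworth and Srebro 2021). The hard instances known to us rely on rare samples and therefore have large $\beta$. The ratio $\sup_x f_\xi(x)/f(x)$ is the *sensitivity* of Langberg and Schulman (2010). Sensitivity sampling approximates $f$ uniformly, with a sample size that depends on the dimension. Symmetry is known to matter there: compare sums of norms (Jambulapati et al. 2023) with logistic losses (Munteanu et al. 2018). Our bounds are dimension-free and use no uniform approximation.

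| Result | Losses | Samples | Gradient calls |
|---|---|---|---|
| SGD | convex | $\kappa\ell$ | $\kappa\ell$ |
| Dvinskikh et al. (2026) | convex, (SG) | $\rho\kappa\ell$ | $\rho\kappa\ell$ |
| Vaswani et al. (2019) | strong growth | $\rho\sqrt\kappa\,\ell$ | $\rho\sqrt\kappa\,\ell$ |
| Jain et al. (2018) | least squares, (BD) | $\sqrt{\beta\kappa}\,\ell$ | $\sqrt{\beta\kappa}\,\ell$ |
| **Theorem 1** | convex, (BD), fixed $\beta>1$ | $\Theta(\kappa\ell)$ | $\Theta(\kappa\ell)$ |
| **Theorem 2** | interior minimizer, (BD) | $\Theta(\beta\ell+\beta\log\frac\kappa\beta)$ | not addressed |
| **Theorem 3** | symmetric, (BD), fixed $\beta$ | $\kappa^{o(1)}\ell$ | $\kappa^{1/2+o(1)}\ell$ |

*Table 1. Cost of reducing the squared distance to $x^\star$ by $e^{-\ell}$, for smooth losses and large $\ell$. Cited rows omit logarithmic factors and accuracy-independent terms.*

**Contributions.**

- We prove that SGD is optimal under (BD) for every fixed $\beta>1$.
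- We find the minimax risk, up to absolute constants, when the minimizer is interior. Minimum-norm interpolation attains it.
- We give an accelerated method for approximately symmetric losses, including non-quadratic and generalized-smooth ones.
- We show that the sample cost of (SG) scales as $\sqrt\rho$ in the interior case, and that this fails in general.

## 2 Preliminaries

A point $x^0$ and a bound $R_0\ge\|x^0-x^\star\|$ are given. We write $q=L_1R_0$, with $1/L_1=\infty$ when $L_1=0$. Losses are jointly measurable, and the assumptions hold for every $\xi$.

**Assumption 1 (Convexity and interpolation).** Each $f_\xi$ is convex and differentiable, $\min f_\xi=f_\xi(x^\star)=0$, and $f$ is $\mu$-strongly convex.

**Assumption 2 (Generalized smoothness).** Whenever $\|y-x\|\le1/L_1$,

$$
\|\nabla f_\xi(y)-\nabla f_\xi(x)\|\le(L_0+L_1\|\nabla f_\xi(x)\|)\,\|y-x\|.
$$

**Assumption 3 (Bounded dissimilarity).** Condition (BD) holds.

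A *learner* receives $m$ independent losses as entire functions, together with all the parameters, and returns a possibly random point $\hat x$. Any method making $m$ oracle calls is such a learner.

**Two regularity conditions.** Let $X_\xi=\arg\min f_\xi$. The minimizer is *interior* if $x^\star$ lies in the relative interior of every $X_\xi$. This holds when the sets $X_\xi$ are affine, and hence for all real-analytic convex losses. It fails for the squared hinge loss at a support vector.

The losses are *$s$-symmetric*, for $s\ge1$, if

$$
f_\xi(x^\star-v/s)\le f_\xi(x^\star+v)\qquad\text{for all }v.
$$

This is a quantitative strengthening of interiority. Realizable regression with an even loss, such as the squared, Huber, quartic or $\cosh$ loss, has $s=1$.

**Basic inequalities.** We use Lemmas 1 and 2 of Dvinskikh et al. (2026) in the following form.

**Lemma 1.** Under Assumptions 1–2, let $G=\|\nabla f_\xi(x)\|$ and $M=L_0+L_1G$. Then $G^2\le2Mf_\xi(x)$ and $M\le2L_0+3L_1^2f_\xi(x)$. For $\|u\|\le1/L_1$,

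$$
f_\xi(x+u)\le f_\xi(x)+\langle\nabla f_\xi(x),u\rangle+\tfrac M2\|u\|^2 .
$$

In particular, $f_\xi(x^\star+u)\le\frac{L_0}2\|u\|^2$ for such $u$.

The next lemma relates the two uniform conditions. Its first half is a known comparison principle for slopes (Boulmezaoud, Cieutat and Daniilidis 2018; Pérez-Aros, Salas and Vilches 2021).

**Lemma 2.** Under Assumptions 1–2, (SG) implies (BD) with $\beta=\sqrt\rho$. If $L_1=0$, then (BD) implies (SG) with $\rho=\beta\kappa$.

**The mean of a fitted point.** A point that fits the training data may still have large population loss. The next two lemmas show that its *expectation over the training data* is nevertheless close to $x^\star$. All proofs are in the supplementary material.

**Lemma 3 (Exact fit).** Let Assumptions 1–3 hold with $\beta\ge2$ and an interior minimizer. Let $w$ be a bounded function of $\xi_1,\dots,\xi_m$ with values in $\bigcap_iX_{\xi_i}$. Then

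$$
\|\mathbb Ew-x^\star\|^2\le\frac{\mathbb E\|w-x^\star\|^2}{\Gamma_m},\qquad
\Gamma_m:=1+\frac{\beta-1}\kappa\Big[\big(1-\tfrac1\beta\big)^{-m}-1\Big].
$$

**Lemma 4 (Approximate fit).** Let Assumptions 1–3 hold with $s$-symmetric losses. Let $w$ be a bounded, permutation-invariant function of $\xi_1,\dots,\xi_m$ with $\|w-x^\star\|\le1/L_1$. Let $\tau=\mathbb Ef_{\xi_1}(w)$ be its expected training loss. Then, for $1\le k\le m$,

$$
\|\mathbb Ew-x^\star\|^2\le\frac{16s^2(4\beta)^{k-1}}\mu\,\tau+\frac{2\kappa\beta^k}{\binom mk}\,\mathbb E\|w-x^\star\|^2 .
$$

## 3 The R-ERM Method

R-ERM is restarted, regularized empirical risk minimization. Phase I reaches a ball on which all losses are smooth, using the stepsize of Dvinskikh et al. (2026). Phase II repeatedly draws a small batch and fits it with an accelerated finite-sum solver. These ingredients are standard. The new point is that a batch of size $\kappa^{o(1)}$ is enough.

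**The inner solver.** We use the following result.

**Proposition 1 (Allen-Zhu 2018, Theorem 2.1).** Let $F=\frac1m\sum_ih_i+\psi$, where each $h_i$ is convex and $L$-smooth, and $\psi$ is closed and $\nu$-strongly convex. For $c\in\operatorname{dom}\psi$ and $\omega\le\frac12$, Katyusha returns $c^+$ with

$$
\mathbb EF(c^+)-\min F\le\omega\,(F(c)-\min F)
$$

after $O\big((m+\sqrt{mL/\nu})\log(1/\omega)\big)$ component gradients.

With its proximal Option I, Katyusha's queries and output are convex combinations of $c$ and proximal points of $\psi$. They therefore lie in $\operatorname{dom}\psi$.

**Parameters.** For accuracy $\varepsilon$ and failure probability $\alpha\in(0,1)$, set

$$
k=\left\lceil\sqrt{\frac{\ln(16\kappa)}{\ln(4\beta)}}\,\right\rceil,\qquad
m=\big\lceil k\beta(16\kappa)^{1/k}\big\rceil,\qquad
\nu=\frac{\mu}{128s^2(4\beta)^{k-1}},
$$

$$
J=\max\Big\{1,\Big\lceil\log_2\frac{L_0R_0^2}{\alpha\varepsilon}\Big\rceil\Big\},\qquad
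T_1=\begin{cases}0,&q\le\frac12,\\[2pt] \big\lceil(8\kappa+6\beta q^2)\ln(8q^2/\alpha)\big\rceil,&q>\frac12.\end{cases}
$$

**Algorithm 1 (R-ERM).**

1. *Phase I.* From $x^0$, take $T_1$ steps, each with a new sample:
$$x\leftarrow x-\frac{\nabla f_\xi(x)}{2(L_0+L_1\|\nabla f_\xi(x)\|)}.$$
2. Set $c_0=x$. Let $Q$ be the closed ball of radius $1/(2L_1)$ about $c_0$.
3. *Phase II.* For $j=0,\dots,J-1$, draw $m$ new samples. Obtain $c_{j+1}$ by running Katyusha from $c_j$, with $L=4L_0$ and $\omega=\nu/(8L_0)$, on
$$\min_{x\in Q}\ \frac1m\sum_{i=1}^mf_{\xi_i}(x)+\frac\nu2\|x-c_j\|^2 .$$
4. Return $c_J$.

**Proposition 2 (Phase I).** Under Assumptions 1–3, Phase I steps never increase the distance to $x^\star$. After $t$ steps,

$$
\mathbb E\|x-x^\star\|^2\le\Big(1-\frac1{8\kappa+6\beta q^2}\Big)^tR_0^2 .
$$

**Proposition 3 (Phase II).** If in addition the losses are $s$-symmetric and $x^\star\in Q$, then, conditionally on the past,

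$$
\mathbb E\|c_{j+1}-x^\star\|^2\le\tfrac12\|c_j-x^\star\|^2 .
$$

## 4 Main Results

**Theorem 1 (General losses).** Fix $\beta>1$ and put $C_\beta=100/\min\{1,\beta^{1/3}-1\}^3$. Let $\kappa\ge2C_\beta$ and $m\ge1$. For every learner there is a problem satisfying Assumptions 1–3, with piecewise quadratic $L_0$-smooth losses, on which

$$
\mathbb P\Big(\|\hat x-x^\star\|^2\ge\tfrac14\big(1-C_\beta/\kappa\big)^mR_0^2\Big)\ge\tfrac12 .
$$

Proposition 2 with $L_1=0$ matches this bound up to the constant in the exponent. Thus SGD is optimal in order even if no loss ever exceeds the population loss by more than one percent.

**Theorem 2 (Interior minimizer).** Let Assumptions 1–3 hold with $2\le\beta\le\kappa$ and an interior minimizer, and put

$$
\mathcal R_m=R_0^2\,\min\Big\{1,\ \frac\kappa\beta\Big(1-\frac1\beta\Big)^m\Big\}.
$$

The point $\hat x$ of $\bigcap_{i\le m}X_{\xi_i}$ nearest to $x^0$ satisfies $\mathbb E\|\hat x-x^\star\|^2\le2\mathcal R_m$. Conversely, if $\beta\le\kappa/8$, every learner has $\mathbb E\|\hat x-x^\star\|^2\ge\mathcal R_m/48$ on some such problem with quadratic losses.

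This estimator has no tuning parameters, and its risk does not depend on $L_1$.

**Theorem 3 (Symmetric losses).** Let Assumptions 1–3 hold with $\beta\le\kappa$ and $s$-symmetric losses. Put $\Lambda=\exp\sqrt{\ln(16\kappa)\ln(4\beta)}$. With probability at least $1-\alpha$, R-ERM returns a point with $f(c_J)\le\varepsilon$. It uses at most $T_1+2k\beta\Lambda J$ samples and

$$
T_1+O\Big(s\sqrt{\beta\kappa}\;\Lambda\,\log^2(2s\kappa)\;J\Big)
$$

gradient calls.

The burn-in $T_1$ does not depend on $\varepsilon$ and vanishes for smooth losses. If $\beta$ and $s$ are $\kappa^{o(1)}$, the second term is $\kappa^{1/2+o(1)}J$. The exponent $1/2$ is already optimal for a single quadratic (Nemirovsky and Yudin 1983).

**Corollary 1 (Almost-sure strong growth).** Consider problems satisfying Assumptions 1–2 and (SG), with $4\le\rho\le\kappa$. The minimax value of $\mathbb E\|\hat x-x^\star\|^2/R_0^2$ from $m$ samples satisfies the following.

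1. With an interior minimizer, it lies between $(1-\rho^{-1/2})^m$ and $2\kappa\rho^{-1/2}(1-\rho^{-1/2})^m$.
2. Without this condition, it is at least $\frac18(1-2C_2/\rho)^m$ when $\rho\ge4C_2$.

Dvinskikh et al. (2026) observe that their family of $N$ orthogonal $\cosh$ losses has almost-sure constant $N^2$ but mean-square constant $N$. Part 1 shows that paying only the square root of the almost-sure constant is possible for all analytic convex losses. Part 2 shows that convexity and smoothness alone do not allow it.

**Proof ideas.** For the upper bounds, expand the fitted point in its Hoeffding (1948) decomposition. A component of order $j$ is independent of sample $j+1$, so that sample measures its population loss. To fit this sample, the component of order $j+1$ must cancel it, and by (BD) its population loss can be at most about $\beta$ times smaller. But there are $\binom mk$ orthogonal components of order $k$, so each is very small. Symmetry is needed because the components are signed combinations of points with small training loss. This repeated cancellation is related to the golfing scheme of Gross (2011).

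For the lower bound, we add to every loss a known function that enforces (BD) and reveals nothing. Here is a simple version.

**Example 1 (A code polytope).** For large $D$, the Gilbert–Varshamov bound gives a linear code in $\{0,1\}^D$ of dimension at least $D/6$ and distance at least $D/4$. Let $K$ be its convex hull, $x^\star$ a uniformly random codeword, $x^0=0$ and $R_0=\sqrt D$. For $j$ uniform in $[D]$, set

$$
f_j(x)=\tfrac12\operatorname{dist}^2(x,K)+\tfrac12(x_j-x_j^\star)^2,
$$

so that $\kappa=2D$.

Suppose $x^\star+v\in K$ puts weight $\pi$ on the other codewords. Then $|v_j|\le\pi$. Also $\|v\|_1\ge\pi D/4$, because no cancellation occurs at a vertex of the cube. Hence $v_j^2\le16\|v\|^2/D$. Projecting a general $x$ onto $K$ gives

$$
(x_j-x_j^\star)^2\le2\operatorname{dist}^2(x,K)+32\|x-x^\star\|^2/D,
$$

so $f_j\le32f$. After fewer than $D/6$ samples, some nonzero codeword vanishes on all sampled coordinates. Adding it modulo $2$ moves $x^\star$ by at least $R_0/2$ and changes no sampled loss.

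Codes were used by Feldman (2016) to defeat empirical risk minimization. To reach every accuracy and every $\beta>1$, we replace the code by a replicated secret-sharing scheme (Ito, Saito and Nishizeki 1987).

## 5 Conclusion

The value of bounded dissimilarity depends on how the common minimizer sits in the samples' solution sets. At a vertex it may be worth nothing. In the relative interior it reduces the sample complexity from linear to logarithmic in $\kappa$, and quantitative symmetry turns this into acceleration.

The results have limitations. R-ERM queries each sample many times, so Theorem 3 does not cover an oracle that draws a new sample at every call. We do not know whether the factors $\Lambda$ and $s$ are optimal; for least squares, $\Lambda$ is unnecessary. We have not optimized the burn-in. Finally, the dimension in Theorem 1 grows doubly exponentially with $m$, although Example 1 gives $\Omega(\kappa)$ at constant accuracy in dimension $\kappa/2$.

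---

# Supplementary Material

In all proofs of upper bounds, we translate so that $x^\star=0$.

## A Proofs of the structural lemmas

### A.1 Proof of Lemma 2

Let $\dot x=-\nabla f(x)$. This flow exists because $f$ is convex and $C^1$, and it converges to $0$ by strong convexity. Under (SG),

$$
\frac d{dt}\big(\sqrt\rho f-f_\xi\big)(x)=-\sqrt\rho\,\|\nabla f\|^2+\langle\nabla f_\xi,\nabla f\rangle\le0 .
$$

The differentiated quantity tends to $0$, so it is nonnegative at the starting point.

For the converse, $\|\nabla f_\xi\|^2\le2L_0f_\xi\le2L_0\beta f\le\beta\kappa\|\nabla f\|^2$. ∎

### A.2 Proof of Lemma 3

*Tangent losses.* With $l\to\infty$ through the integers, define

$$
\phi_\xi(v)=\limsup_l l^2f_\xi(v/l),\qquad \phi(v)=\limsup_l l^2f(v/l).
$$

These functions are convex. Lemma 1, strong convexity, (BD) and the reverse Fatou lemma give, respectively,

$$
0\le\phi_\xi\le\tfrac{L_0}2\|\cdot\|^2,\qquad \phi\ge\tfrac\mu2\|\cdot\|^2,\qquad \phi_\xi\le\beta\phi,\qquad \phi\le\mathbb E\phi_\xi .
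$$

Let $W_\xi=\operatorname{span}X_\xi$. By interiority, $\phi_\xi$ vanishes on $W_\xi$. A finite convex function that vanishes on a subspace is invariant under translations along it. Hence, for fixed $v$ and any bounded measurable choice $u_\xi\in W_\xi$, we have $\phi(v)\le\mathbb E\phi_\xi(v-u_\xi)$. Therefore

$$
\mathbb E\phi(v-u_\xi)\ge\frac{\phi(v)}\beta,\qquad \mathbb E\|v-u_\xi\|^2\ge\frac2{L_0}\phi(v).\tag{1}
$$

*A variance recursion.* Put $b=1-1/\beta\ge\frac12$, $a_0=0$ and $a_{m+1}=a_m/b+2/L_0$. We claim that every bounded $w(\xi_1,\dots,\xi_m)$ with values in $\bigcap_iW_{\xi_i}$ satisfies

$$
\operatorname{Var}w:=\mathbb E\|w-\mathbb Ew\|^2\ge a_m\,\phi(\mathbb Ew).\tag{2}
$$

This is trivial for $m=0$. Suppose it holds for $m$, and let $w$ depend on $m+1$ samples. Set

$$
v=\mathbb Ew,\qquad u=\mathbb E[w\mid\xi_{m+1}],\qquad \bar w=\mathbb E[w\mid\xi_1,\dots,\xi_m],\qquad V=\mathbb E\|w-u\|^2 .
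$$

Then $u\in W_{\xi_{m+1}}$ and $\bar w\in\bigcap_{i\le m}W_{\xi_i}$. For fixed $\xi_{m+1}$, the induction hypothesis applies to $\bar w-bw$, whose mean is $v-bu$. Averaging over $\xi_{m+1}$ and using (1),

$$
\mathbb E\|(\bar w-v)-b(w-u)\|^2\ge a_m\phi(v)/\beta .
$$

Since $\mathbb E[w-u\mid\xi_1,\dots,\xi_m]=\bar w-v$, the left side equals $b^2V-(2b-1)\operatorname{Var}\bar w$. The hypothesis also gives $\operatorname{Var}\bar w\ge a_m\phi(v)$. Thus

$$
b^2V\ge(2b-1+1/\beta)\,a_m\phi(v)=b\,a_m\phi(v).
$$

By the second inequality in (1),

$$
\operatorname{Var}w=V+\mathbb E\|u-v\|^2\ge a_{m+1}\phi(v),
$$

which proves (2).

Solving the recursion gives $a_m=\frac{2(\beta-1)}{L_0}(b^{-m}-1)$. Hence

$$
\mathbb E\|w\|^2=\|\mathbb Ew\|^2+\operatorname{Var}w\ge(1+a_m\mu/2)\|\mathbb Ew\|^2=\Gamma_m\|\mathbb Ew\|^2 .\qquad∎
$$

### A.3 Proof of Lemma 4

For $I\subseteq[m]$, write $w_I=\mathbb E[w\mid\xi_i,\ i\in I]$. Define

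$$
D_j=\sum_{I\subseteq[j]}(-1)^{|I|}w_I,\qquad Z_j=\sum_{I\subseteq[j]}(-1)^{|I|}w_{I\cup\{j+1\}} .
$$

Then $D_0=\mathbb Ew$ and $D_j=Z_j+D_{j+1}$.

Up to sign, $D_k$ is the Hoeffding component of $w$ indexed by $[k]$. The $\binom mk$ components of order $k$ are orthogonal in $L^2$, and they have equal norms by permutation invariance. Therefore

$$
\mathbb E\|D_k\|^2\le\mathbb E\|w\|^2\Big/\binom mk .\tag{3}
$$

*One step.* Fix $j<k$ and let $h=f_{\xi_{j+1}}$. Conditional Jensen gives $\mathbb Eh(w_{I\cup\{j+1\}})\le\mathbb Eh(w)=\tau$. Moreover $h(\pm y/s)\le h(y)$ for all $y$. For the minus sign this is symmetry, and for the plus sign it follows from convexity and $h\ge h(0)=0$. Averaging over the $2^j$ sets $I$ gives

$$
\mathbb E\,h\big(Z_j/(s2^j)\big)\le\tau .
$$

Let $t_j=s(2^{k+1}-2^j)$, so that $t_j=s2^j+t_{j+1}$. By convexity,

$$
t_j\,h(D_j/t_j)\le s2^j\,h\big(Z_j/(s2^j)\big)+t_{j+1}\,h(D_{j+1}/t_{j+1}).
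$$

Put $A_j=t_j\,\mathbb Ef(D_j/t_j)$. The left side has expectation $A_j$, because $D_j$ is independent of $\xi_{j+1}$. In the last term we use $h\le\beta f$, which holds at every point. This yields

$$
A_j\le s2^j\tau+\beta A_{j+1}.
$$

*Conclusion.* Iterating, and using $t_k=s2^k$, we get $A_0\le t_k\beta^{k-1}\tau+\beta^kA_k$.

Since $t_0\le2t_k$, strong convexity gives $A_0\ge\mu\|\mathbb Ew\|^2/(4t_k)$. Since $\|D_k/t_k\|\le\sup\|w\|\le1/L_1$, Lemma 1 gives $A_k\le L_0\mathbb E\|D_k\|^2/(2t_k)$. Hence

$$
\|\mathbb Ew\|^2\le\frac{4t_k^2\beta^{k-1}}\mu\tau+2\kappa\beta^k\,\mathbb E\|D_k\|^2,
$$

and (3) completes the proof. ∎

## B Analysis of R-ERM

### B.1 Proof of Proposition 2

The stepsize is $1/(2M)$, with $M$ as in Lemma 1. By convexity and that lemma,

$$
\|x^+\|^2\le\|x\|^2-\frac{f_\xi(x)}M+\frac{G^2}{4M^2}\le\|x\|^2-\frac{f_\xi(x)}{2M}.
$$

In particular $\|x\|\le R_0$ throughout. Lemma 1 and (BD) give $2M\le4L_0+6\beta L_1^2f(x)$. Using $f(x)\ge\frac\mu2\|x\|^2$, the expected decrease is at least

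$$
\frac{f(x)}{4L_0+6\beta L_1^2f(x)}\ge\frac{\|x\|^2}{8\kappa+6\beta L_1^2\|x\|^2}\ge\frac{\|x\|^2}{8\kappa+6\beta q^2}.\qquad∎
$$

### B.2 Proof of Proposition 3

Since $0\in Q$, all points of $Q$ have norm at most $1/L_1$. Write $c=c_j$ and $\hat f=\frac1m\sum_if_{\xi_i}$. Let $w$ be the exact minimizer of $F=\hat f+\frac\nu2\|\cdot-c\|^2$ over $Q$.

*The exact minimizer.* Strong convexity gives $F(0)\ge F(w)+\frac\nu2\|w\|^2$, that is,

$$
\hat f(w)/\nu+\|w\|^2\le\langle w,c\rangle .\tag{4}
$$

In particular $\|w\|\le\|c\|$, so Lemma 4 applies with $\tau=\mathbb E\hat f(w)$. Its first coefficient equals $1/(8\nu)$. Its second is at most $1/8$, because $\binom mk\ge(m/k)^k\ge16\kappa\beta^k$. Combined with (4), this gives

$$
\|\mathbb Ew\|^2\le\tfrac18\langle\mathbb Ew,c\rangle .
$$

Thus $\|\mathbb Ew\|\le\|c\|/8$. Using (4) again, $\mathbb E\|w\|^2\le\|c\|^2/8$.

*Smoothness of the subproblem.* If $L_1=0$, Proposition 1 applies directly. Otherwise let $\bar G=L_0/L_1$ and define

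$$
h_\xi(x)=\min_z\{f_\xi(z)+\bar G\|x-z\|\}.
$$

This function is convex and $\bar G$-Lipschitz, and a minimizing $z$ has $\|\nabla f_\xi(z)\|\le\bar G$. For every $u$,

$$
h_\xi(x+u)\le h_\xi(x)+\langle\nabla f_\xi(z),u\rangle+2L_0\|u\|^2 .
$$

For $\|u\|\le1/L_1$, this follows by testing the point $z+u$ and using Lemma 1. For larger $u$, it follows from the Lipschitz bound and $2\bar G\|u\|\le2L_0\|u\|^2$. So $h_\xi$ is globally $4L_0$-smooth.

Assumption 2 at the base point $0$ gives $\|\nabla f_\xi\|\le\bar G$ on $Q$. Hence $h_\xi\le f_\xi$ with equality on $Q$, and their gradients agree there. We may therefore apply Proposition 1 to the functions $h_{\xi_i}$, with $\psi$ equal to the regularizer plus the indicator of $Q$.

*The computed point.* We have $F(c)-F(w)\le\hat f(c)\le\frac{L_0}2\|c\|^2$. So

$$
\mathbb E\|c_{j+1}-w\|^2\le\frac2\nu\cdot\frac\nu{8L_0}\cdot\frac{L_0}2\|c\|^2=\frac{\|c\|^2}8 .
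$$

The claim follows from $\|c_{j+1}\|^2\le2\|w\|^2+2\|c_{j+1}-w\|^2$. ∎

### B.3 Proof of Theorem 3

*Correctness.* If $q\le\frac12$, then $0\in Q$. Otherwise Proposition 2 gives $\mathbb E\|c_0\|^2\le\alpha/(8L_1^2)$, so $0\in Q$ with probability at least $1-\alpha/2$. Conditionally on this event, Proposition 3 and Lemma 1 give

$$
\mathbb Ef(c_J)\le\tfrac{L_0}2\,2^{-J}R_0^2\le\alpha\varepsilon/2 .
$$

Markov's inequality bounds the remaining failure probability by $\alpha/2$.

*Cost.* The choice of $k$ ensures $(16\kappa)^{1/k}\le\Lambda$ and $(4\beta)^{k-1}\le\Lambda$. Therefore

$$
m\le2k\beta\Lambda,\qquad L_0/\nu\le128s^2\kappa\Lambda .
$$

Since $1\le\beta\le\kappa$, we also have $\Lambda\le16\kappa$, $k=O(\log2\kappa)$ and $\beta\le\sqrt{\beta\kappa}$. By Proposition 1, each restart costs $O(s\sqrt{\beta\kappa}\,\Lambda\log^2(2s\kappa))$ gradient calls. ∎

## C Proof of Theorem 2

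*Upper bound.* The point $\hat x$ is the projection of $x^0$ onto a closed convex set containing $0$. Hence $\|\hat x\|^2\le\langle\hat x,x^0\rangle$, and in particular $\hat x$ is bounded. With $\mathcal E=\mathbb E\|\hat x\|^2$, Lemma 3 gives

$$
\mathcal E\le R_0\|\mathbb E\hat x\|\le R_0\sqrt{\mathcal E/\Gamma_m}.
$$

So $\mathcal E\le R_0^2/\Gamma_m$. Write $b=1-1/\beta$. For $2\le\beta\le\kappa$ we have $\Gamma_m\ge\max\{1,\frac\beta{2\kappa}b^{-m}\}$, which gives $\mathcal E\le2\mathcal R_m$.

*Lower bound.* Let $n=\lfloor\kappa/(4\beta)\rfloor\ge2$, and note that $n-1\ge\kappa/(12\beta)$. Take $x^0=0$ and $x^\star=R_0e_\theta\in\mathbb R^n$, with $\theta$ uniform in $[n]$. A sample is a set $\xi\subseteq[n]\setminus\{\theta\}$ containing each element independently with probability $1/\beta$. Its loss is

$$
f_\xi(x)=\frac{L_0}4\Big[\sum_{j\in\xi}x_j^2+\frac1n\Big(\sum_{j=1}^nx_j-R_0\Big)^2\Big].
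$$

These losses are $L_0$-smooth, vanish at $x^\star$, have affine solution sets, and satisfy (BD).

To check strong convexity, let $v=x-x^\star$ and $\sigma=\sum_jv_j$. From $v_\theta=\sigma-\sum_{j\ne\theta}v_j$ we obtain

$$
\|v\|^2\le2\sigma^2+2n\sum_{j\ne\theta}v_j^2\le\frac{8n\beta}{L_0}f(x)\le\frac2\mu f(x).
$$

As $f$ is quadratic, it is $\mu$-strongly convex.

Let $U$ be the set of indices appearing in no sample. All values $\theta\in U$ have the same likelihood, so the posterior is uniform on $U$. If $|U|\ge2$, the posterior risk of any estimate is at least $R_0^2(1-1/|U|)\ge R_0^2/2$. Finally,

$$
\mathbb P(|U|\ge2)=1-(1-b^m)^{n-1}\ge\tfrac12\min\{1,(n-1)b^m\}.
$$

The risk averaged over $\theta$ is therefore at least $\mathcal R_m/48$. ∎

## D Proof of Theorem 1

By translating and rescaling, assume $x^0=0$, $R_0=1$ and $L_0=2$. Put

$$
\delta=\min\{1,\beta^{1/3}-1\},\qquad \eta=\delta^2/50,\qquad p=\frac{100}{\delta^3\kappa}=\frac{C_\beta}{\kappa}\le\frac12 .
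$$

Let $t=\lceil pn\rceil$, and choose $n$ so large that $n-t>m$ and

$$
\Big(1-\frac m{n-t}\Big)^{-2}\le1+\delta,\qquad \binom{n-m}t\Big/\binom nt\ge\tfrac12(1-p)^m .\tag{5}
$$

This is possible because the last ratio tends to $(1-p)^m$. Below, $S$ ranges over the $m$-subsets of $[n]$ and $T$ over the $t$-subsets. We write $\mathbb E_T$ for the uniform average over $T$.

### D.1 Construction

A *secret* is a family of bits $\theta=(\theta_S)_S$. Its *view* from $T$ is

$$
\theta|_T=(\theta_S:\ S\cap T=\varnothing).
$$

Let $H_T$ be a Euclidean space with one orthonormal basis vector for each possible view from $T$. Let $e_T(\theta)$ be the vector corresponding to $\theta|_T$. We work in $\bigoplus_TH_T$, with the Euclidean norm $\|x\|^2=\mathbb E_T\|x_T\|^2$. Define the unit vectors and the polytope

$$
x^\theta=(e_T(\theta))_T,\qquad K=\operatorname{conv}\{x^\theta:\ \theta\text{ a secret}\}.
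$$

Fix the true secret $\theta$. For $i$ uniform in $[n]$, let

$$
P_i(v)=\mathbb E_T\Big[\mathbf 1\{i\in T\}\big(\langle v_T,e_T(\theta)\rangle^2+\delta\|v_T\|^2\big)\Big],
$$

$$
f_i(x)=\tfrac12\operatorname{dist}^2(x,K)+\tfrac\eta2P_i(x-x^\theta).
$$

Write $\bar P=\frac1n\sum_iP_i$. These quadratic forms satisfy $0\le P_i(v)\le2\|v\|^2$ and $\bar P(v)\ge p\delta\|v\|^2$. Hence each $f_i$ is convex, piecewise quadratic and $2$-smooth, and vanishes at $x^\star=x^\theta$. The mean $f$ is strongly convex with modulus at least $\eta p\delta=2/\kappa$.

### D.2 Dissimilarity on the polytope

We claim that

$$
P_i(v)\le(1+\delta)^2\bar P(v)\qquad\text{for all }i\text{ and all }v\in K-x^\theta.\tag{6}
$$

Write $v=\mathbb Ex^{\theta'}-x^\theta$ for a random secret $\theta'$, and let $\pi(T)=\mathbb P(\theta'|_T\ne\theta|_T)$. The coordinate of $v_T$ along $e_T(\theta)$ is $-\pi(T)$. Its other coordinates are nonnegative and sum to $\pi(T)$. Therefore

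$$
(1+\delta)\,\pi(T)^2\le\langle v_T,e_T(\theta)\rangle^2+\delta\|v_T\|^2\le(1+\delta)^2\,\pi(T)^2 .\tag{7}
$$

Given $T\ni i$, form $T'$ by replacing $i$ with a uniform element $j\notin T$. If $\theta'|_T\ne\theta|_T$, then $\theta'_S\ne\theta_S$ for some $S$ disjoint from $T$. This $S$ is also disjoint from $T'$ unless $j\in S$. Hence

$$
\mathbb E_j\,\pi(T')\ge\Big(1-\frac m{n-t}\Big)\pi(T).
$$

If $T$ is uniform among the sets containing $i$, then $T'$ is uniform among those avoiding $i$. Jensen's inequality and (5) give

$$
\mathbb E_T[\pi^2\mid i\in T]\le(1+\delta)\,\mathbb E_T[\pi^2\mid i\notin T].
$$

The average $\mathbb E_T\pi^2$ is a convex combination of these two conditional averages. So $\mathbb E_T[\pi^2\mid i\in T]\le(1+\delta)\mathbb E_T\pi^2$. With (7),

$$
P_i(v)\le\frac tn(1+\delta)^3\,\mathbb E_T\pi^2\le(1+\delta)^2\bar P(v),
$$

which proves (6).

### D.3 Dissimilarity everywhere

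For arbitrary $x$, let $v=x-x^\theta$ and $r=\operatorname{dist}(x,K)$. The seminorms $\sqrt{P_i}$ and $\sqrt{\bar P}$ are $\sqrt2$-Lipschitz. Applying (6) at the projection of $x$ onto $K$ gives

$$
\sqrt{P_i(v)}\le(1+\delta)\sqrt{\bar P(v)}+5r .
$$

By Young's inequality, $P_i(v)\le(1+\delta)^3\bar P(v)+50r^2/\delta$. Therefore

$$
f_i(x)\le\tfrac{1+\delta}2\,r^2+\tfrac\eta2(1+\delta)^3\bar P(v)\le(1+\delta)^3f(x)\le\beta f(x).
$$

### D.4 Indistinguishability

Draw $\theta$ uniformly. Condition on the sampled indices $i_1,\dots,i_m$ and on the learner's randomness, and fix an $m$-set $S$ containing these indices. Let $\tilde\theta$ be $\theta$ with the bit $\theta_S$ flipped.

The loss $f_i$ depends on the secret only through views from sets $T\ni i$. For $i\in S$, none of these views contains $\theta_S$. So the learner receives the same functions under $\theta$ and $\tilde\theta$, and returns the same point.

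On the other hand, the flip changes the view from every $T$ disjoint from $S$. By (5),

$$
\|x^\theta-x^{\tilde\theta}\|^2=2\binom{n-m}t\Big/\binom nt\ge(1-p)^m .
$$

The output thus has squared distance at least $\frac14(1-p)^m$ from one of the two minimizers. The flip partitions the secrets into pairs, so this error occurs with probability at least $\frac12$ for a uniform secret. It therefore does so for some fixed secret. ∎

## E Proof of Corollary 1

The upper bound in part 1 follows from Lemma 2 and Theorem 2 with $\beta=\sqrt\rho$.

For the lower bound in part 1, work on $\mathbb R$ with $x^0=0$ and $x^\star=\pm R_0$. Let

$$
f_\xi(x)=\xi\sqrt\rho\,\tfrac\mu2(x-x^\star)^2,
$$

where $\xi$ is Bernoulli with mean $\rho^{-1/2}$. These losses satisfy all the hypotheses. With probability $(1-\rho^{-1/2})^m$, every sampled loss is zero. On that event, the risk averaged over the two signs is at least $R_0^2$.

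For part 2, apply Theorem 1 with $\beta=2$ and condition number $\rho/2\le\kappa$. By Lemma 2, the resulting problem satisfies (SG) with constant $\rho$. ∎
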